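# The Constant 2 Is Optimal for Sampling Weighted Independent Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Huber's bounding chain samples exactly from the hard core gas model when $\lambda\le 2/(\Delta-2)$, that is, when $\Delta\lambda/(1+\lambda)\le 2$. We show that this constant 2 is the exact computational threshold once the fugacity may vary from vertex to vertex. Define the load of a vertex as the sum of $\lambda_u/(1+\lambda_u)$ over its neighbors $u$. For every $\epsilon>0$, no polynomial time algorithm samples even approximately from all instances with loads at most $2+\epsilon$, unless $NP=RP$. If all loads are at most 2, exact samples can be drawn in expected polynomial time, for arbitrary degrees and rational fugacities. We also find the next term: assuming $NP\ne RP$, the critical load for fugacities at most $\Lambda$ is $2+(2+o(1))/\sqrt\Lambda$ as $\Lambda\to\infty$.

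## 1 Introduction

Let each vertex $v$ of a graph $G$ carry a fugacity $\lambda_v>0$. The hard core gas model chooses an independent set $\mathcal I$ with probability $\pi(\mathcal I)$ proportional to $\prod_{v\in\mathcal I}\lambda_v$. Put

$$q_v=\frac{\lambda_v}{1+\lambda_v},\qquad d_v=\frac1{1+\lambda_v},\qquad L(v)=\sum_{u\sim v}q_u .$$

We call $L(v)$ the *load* of $v$. Dobrushin's classical condition asks that every load be below 1.

Suppose first that all fugacities equal $\lambda$ and the maximum degree is $\Delta$. Dyer and Greenhill [7] used a chain with swap moves to sample approximately when $\lambda\le2/(\Delta-2)$. Huber [12] built a bounding chain for it, and so obtained exact samples in the same range by coupling from the past [13]. Their condition says precisely that every load is at most 2.

With equal fugacities one can go further. The threshold is $\lambda_c=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$, by the algorithm of Weitz [16] and the hardness results of Sly [14], Sly and Sun [15], and Galanis, Štefankovič and Vigoda [10]. The load at $\lambda_c$ is $12/5$ for $\Delta=3$, is larger for $\Delta>3$, and tends to $e$. This suggests that the constant 2 is a limitation of the proof.

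Less is known for unequal fugacities. Weitz's theorem needs every fugacity to be below $\lambda_c$. Conditions that add up contributions from the neighbors, such as the one studied by Friedrich, Göbel, Krejca and Pappik [8], are weighted forms of Dobrushin's. As far as we know, the published results place the critical load only between 1 and $12/5$. Ding, Liu, Yin and Zhou [5] proved a tight barrier for contracting bounding chains, but it concerns colorings and does not restrict other algorithms.

Our lower bound applies to every algorithm.

**Theorem 1** *Let $\gamma>2$ and let $\Lambda$ be sufficiently large. Unless $NP=RP$, no polynomial time algorithm samples within total variation distance $1/4$ of $\pi$ on all instances with fugacities at most $\Lambda$ and loads at most $2+\gamma/\sqrt\Lambda$. This holds even for graphs of bounded degree with three fixed rational fugacities, where the bound and the fugacities depend on $\gamma$ and $\Lambda$.*

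Both terms of this bound are best possible.

**Theorem 2** *For every $\gamma\in(0,2)$ there is a $\Lambda_0$ such that exact samples from $\pi$ can be drawn, in expected time polynomial in the input length, whenever the fugacities are rational and*

$$L(v)\le 2+\frac{\gamma}{\sqrt{\max\{\lambda_v,\Lambda_0\}}}\qquad\text{for all }v. \tag{1}$$

**Corollary 1** *Assume $NP\neq RP$, and allow rational fugacities that vary with the vertex. Exact sampling in expected polynomial time is possible for all instances with loads at most $\kappa$ if and only if $\kappa\le2$. If the fugacities are restricted to be at most $\Lambda$, the supremum of such $\kappa$ is $2+(2+o(1))/\sqrt\Lambda$ as $\Lambda\to\infty$.*

The hard instances are made of long paths of fugacity close to $\Lambda$. Such a path has load below 2, yet its odd–even pattern persists over distances of order $\sqrt\Lambda$. Weak extra connections that add about $2/\sqrt\Lambda$ to each load make the pattern global.

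Section 2 states Huber's contraction criterion for unequal fugacities, and Section 3 proves Theorem 1 with instances that miss this criterion by an arbitrarily small amount. Section 4 proves Theorem 2. That sampler does not use coupling from the past, and we have not tried to optimize its constants.

Throughout, $n$ is the number of vertices, and $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$.

## 2 The Bounding Chain With Unequal Fugacities

The argument of this section is Huber's, with a Metropolis correction to the swap. For adjacent $v,w$ let

$$s_{vw}=\tfrac14\lambda_v\min\{d_v,d_w\}\le q_v/4 .$$

The chain picks a uniform vertex $v$ and a uniform $U\in[0,1]$. If $U>q_v$ it vacates $v$. Otherwise it occupies $v$ if no neighbor is occupied, and it replaces $w$ by $v$ if $w$ is the only occupied neighbor and $U\le s_{vw}$. Since $\lambda_ws_{vw}=\lambda_vs_{wv}$, the chain is reversible for $\pi$.

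The bounding chain labels vertices 0, 1 or ?, and starts with every label equal to ?.

> **Bounding Chain Step**
>
> **Choose** $v$ and $U$ as above. **If** $U>q_v$, label $v$ with 0. **Otherwise:**
>
> **Case 1:** All neighbors are 0. Label $v$ with 1.
>
> **Case 2:** Exactly one neighbor $w$ is not 0. If $U\le s_{vw}$, label $v$ with 1 and $w$ with 0. If $U>s_{vw}$ and $w$ is ?, label $v$ with ?.
>
> **Case 3:** No neighbor is 1 and at least two are ?. Label $v$ with ?.
>
> **Case 4:** Exactly one neighbor $w$ is 1 and some neighbor is ?. If $U\le s_{vw}$, label both $v$ and $w$ with ?.

By induction, each label 0 or 1 is correct for every starting state, and all neighbors of a 1 are 0.

Let $D_t$ be the set labeled ? at time $t$. Given the chosen vertex $v$, the expected change in $|D_t|$ is $C_v-\mathbf 1_{v\in D_t}$. Here $C_v=q_v-2s_{vw}$ in Case 2 with $w\in D_t$, $C_v=q_v$ in Case 3, $C_v=2s_{vw}$ in Case 4, and $C_v=0$ otherwise. Since $s_{vw}\le q_v/4$, we always have $C_v\le\sum_{w\in D_t,\,w\sim v}(q_v-2s_{vw})$. The expected change in one step is therefore at most

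$$\frac1n\sum_{w\in D_t}\Big(\frac{L^*(w)}2-1\Big),\qquad\text{where } L^*(w)=\sum_{v\sim w}(2q_v-4s_{vw}).$$

A neighbor $v$ contributes $q_v$ to $L^*(w)$ if $\lambda_v\ge\lambda_w$, and between $q_v$ and $2q_v$ otherwise. In particular $L^*=L$ for equal fugacities.

If $L^*\le2$ everywhere, $|D_t|$ is a supermartingale. From the value $i$ it moves with probability at least $p_i=i/(n(1+\max_v\lambda_v))$. By Theorem 3 of [12], it reaches 0 in expected time at most $\sum_i2i/p_i=2n^2(1+\max_v\lambda_v)$. We shall see that under $L^*\le 2+\epsilon$ the sampling problem is already $NP$ hard.

## 3 The Lower Bound

We reduce from maximum cut using a gadget with two phases, following Dyer, Frieze and Jerrum [6] and Sly [14]. Mean field gadgets were used for a sharp Ising threshold by Galanis, Kalavasis and Kandiros [9]. Ours places a weak mean field interaction on top of a path.

### 3.1 The Construction

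A *link* of strength $t$ between two vertices is a new vertex of fugacity $t$ adjacent to just those two. Summing over its state multiplies the weight by $1+t$ if both ends are vacant, and by 1 otherwise.

> **Hard Instance** *for a graph $H$ with $h$ vertices and maximum degree at most 3*
>
> **For each** vertex of $H$, take a path on $2N$ vertices of fugacity $\lambda$.
>
> **Within each** path, link every two vertices of equal parity with strength $J/N$.
>
> **For each** edge of $H$, link every vertex of one of its two paths to every vertex of opposite parity in the other, with strength $\tau/N$.

We will take $\lambda<\Lambda$ close to $\Lambda$, and $J+3\tau<\gamma/\sqrt\Lambda$. A path vertex then has $L\le 2+\gamma/\sqrt\Lambda$ and $L^*\le2+2\gamma/\sqrt\Lambda$. A link has $L=L^*<2$.

### 3.2 Analysis

A path on $2N$ vertices has $\binom{N-k}{j}\binom{N-j}{k}$ independent sets with $j$ odd and $k$ even vertices. To see this, represent vertex $i$ by a domino on cells $i,i+1$ of a strip of $2N+1$ cells. The uncovered cells separate $2(N-j-k+1)$ possibly empty runs of dominoes, which hold odd and even vertices alternately.

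Call $z=(x,y)=(j/N,k/N)$ the *profile* of the path. It lies in the triangle $x,y\geq0$, $x+y\le1$. On this triangle define

$$f(x)=-x\ln x+(1-x)\ln(1-x)+x\ln\lambda+\tfrac J2(1-x)^2,$$

$$\Phi(z)=f(x)+f(y)-2(1-x-y)\ln(1-x-y),$$

$$B(z,z')=(1-x)(1-y')+(1-y)(1-x').$$

By Stirling's formula, the independent sets with profiles $z_1,\dots,z_h$ have total weight

$$\exp\big(N\Psi+O(h\ln N)\big),\qquad \Psi=\sum_i\Phi(z_i)+\tau\sum_{ij\in E(H)}B(z_i,z_j). \tag{2}$$

The implied constant is absolute for $J,\tau\le1$.

**Lemma 1** *Let $2<\gamma'<\gamma$ and let $\Lambda$ be large. There are $\lambda\in(\Lambda-1,\Lambda)$ and $J\in(\gamma'/\sqrt\Lambda,\gamma/\sqrt\Lambda)$ for which $\Phi$ has exactly two maximizers, $z^+=(x_*,y_*)$ and $z^-=(y_*,x_*)$, with $x_*>y_*$.*

**Proof.** Take any $\lambda,J$ in these ranges and suppose that $(x,x)$ is a maximizer. Along the diagonal, the inward derivative of $\Phi$ is $+\infty$ at both ends, so $0<x<1/2$. The gradient vanishes, which gives

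$$(1-2x)^2=x(1-x)e^{J(1-x)}/\lambda .$$

In particular $x\to1/2$ as $\Lambda\to\infty$. The second derivative in the direction $(1,-1)$ is $2f''(x)$ and must be nonpositive. Hence

$$J\le\frac{1-2x}{x(1-x)}=\frac{2+o(1)}{\sqrt\Lambda},$$

a contradiction. So no maximizer lies on the diagonal.

The function $(\ln\lambda,J)\mapsto\max\Phi$ is a maximum of affine functions. It is convex, and so is differentiable at some point of the given open ranges. At that point every maximizer $(x,y)$ yields the same gradient

$$\Big(x+y,\ \tfrac12\big((1-x)^2+(1-y)^2\big)\Big).$$

These two numbers determine $(x,y)$ up to order. $\square$

**Proof of Theorem 1.** Maximum cut is APX hard for maximum degree 3 [1]. So for some $\delta>0$ it is $NP$ hard to find a cut of $H$ of size at least $K-\delta h$, where $K$ is the maximum.

Take $\lambda,J$ from Lemma 1 and set

$$\Gamma=B(z^+,z^-)-B(z^+,z^+)=(x_*-y_*)^2>0,\qquad\epsilon=\Gamma\delta/6 .$$

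For a profile $z$, let $\hat z$ be $z^+$ if $x\ge y$ and $z^-$ otherwise. The values $\hat z_i$ define a cut of $H$. If this cut has size $c$, then

$$\Psi(\hat z_1,\dots,\hat z_h)=\Psi_0(c):=h\max\Phi+\tau|E(H)|B(z^+,z^+)+\tau\Gamma c .$$

By compactness, $\Phi$ is bounded away from its maximum on the profiles with $\|z-\hat z\|_1\ge\epsilon/3$. Hence for a small enough rational $\tau>0$ we have $J+3\tau<\gamma/\sqrt\Lambda$ and

$$\Phi(z)+3\tau\|z-\hat z\|_1\le\max\Phi+\tau\epsilon\qquad\text{for all }z.$$

The function $B$ is 1-Lipschitz in each argument, and $H$ has degrees at most 3. So any profiles that define a cut of size $c$ have $\Psi\le\Psi_0(c)+\tau\epsilon h$.

Now move $\lambda$ and $J$ to nearby rationals, preserving the strict inequalities and changing $\Phi$ by at most $\tau\epsilon$. Keep $z^\pm$ and $\Psi_0$ as they were. Finally let $N$ be a large constant, independent of $H$.

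There are at most $(N+1)^{2h}$ choices of profiles. By (2), the independent sets whose cut is smaller than $K-\delta h$ have total weight at most

$$\exp\big(N(\Psi_0(K-\delta h)+3\tau\epsilon h)\big).$$

On the other hand, assign $z^\pm$ according to a maximum cut and round down to multiples of $1/N$. By (2) and continuity, these profiles have weight at least

$$\exp\big(N(\Psi_0(K)-2\tau\epsilon h)\big).$$

The ratio of the two bounds is $e^{-N\tau\epsilon h}\le1/4$. A sample within distance $1/4$ of $\pi$ thus gives a cut of size at least $K-\delta h$ with probability at least $1/2$. The instance has size $O(h)$, bounded degree and three fugacities. A polynomial time sampler would therefore give $NP\subseteq BPP$, and hence $NP=RP$. $\square$

## 4 The Matching Sampler

### 4.1 Influence on Trees

Consider a finite rooted tree with fugacities. Let $p_v\le q_v$ be the probability that $v$ is occupied in the model on its own subtree, and put $y_v=1-p_v$. The usual recursion reads

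$$R_v:=\frac{p_v}{y_v}=\lambda_v\prod_{u\text{ child of }v}y_u .$$

Let $I_v$ be the product of $p_u$ over the path from the root to $v$, including $v$ and excluding the root. By the chain rule,

$$I_v=\left|\frac{\partial\ln R_{\rm root}}{\partial\ln\lambda_v}\right|.$$

To bound sums of the $I_v$, we give each child $u$ a potential that is linear in $q_u$ and $\ln(1/y_u)$. Summed over the children of $v$, the first quantity is controlled by the load, and the second equals $\ln(\lambda_v/R_v)$. This removes the degree from the calculation.

Let $a(t)=1-t\ln(1+1/t)$. For $0<t\le1$ we have $0.3<a(t)<1$. If $v$ has parent $w$, write $t=d_w$, drop the subscript $v$, and define

$$g=a(t)q+t\ln\frac1y,\qquad \hat g=p\Big[(1+t)a(d)+d\ln\frac\lambda R\Big],\qquad\sigma=g-\hat g,\qquad\omega=\frac q{1+d}.$$

Here $g$ is the potential of $v$. When $v$ has load exactly 2, $\hat g$ is $p$ times the total potential of its children, and $\sigma$ is the slack.

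**Lemma 2** *At every vertex other than the root:*

*(i) $\hat g\le2q$.*

*(ii) $\sigma\ge(\omega-\eta q)y-tq\ln(e/\eta)$ for every $\eta\in(0,1)$.*

*(iii) For every $A\ge1$ there is a $c>0$, depending only on $A$, such that $\sigma\ge p\min\{Ad,c\}$.*

**Proof.** Let

$$\sigma_0=pd\Big(\frac\omega R-1-\ln\frac\omega R\Big)\ge0 .$$

From $a(d)+d\ln(\lambda/R)=1+d\ln(\omega/R)$ and $p/R=y$ we get

$$\hat g=q-\omega y-\sigma_0+tp\,a(d). \tag{3}$$

This proves (i). Next, $a(t)$ is the maximum over $\zeta>0$ of $(1+t)(1-\zeta)+t\ln\zeta$. So for every $\zeta>0$,

$$g\ge q(1-\zeta)+t\big[q(1-\zeta)+q\ln\zeta+\ln(1/y)\big]. \tag{4}$$

With $\zeta=\eta y$ this gives $g\ge q-\eta qy-tq\ln(1/\eta)$. Subtracting (3) proves (ii).

For (iii), take $\zeta=y/(1+d)$ in (4). Then $\sigma\ge(1-t)\sigma_0+t\sigma_1$, where

$$\sigma_1=\sigma_0+q-\omega y-q\ln(1+d)+d\ln(1/y)-p\,a(d).$$

Put $b=2\omega-q\ln(1+d)/d$. The identities $q-\omega y-p=\omega d-2pd/(1+d)$ and $1/R=1/p-1$ give

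$$\frac{\sigma_1}{pd}=\frac bp-\ln\frac\omega R+\frac{\ln(1/y)}p-\frac4{1+d}+\ln\Big(1+\frac1d\Big).$$

The alternating series for $(1+d)\ln(1+d)$ shows that it is at most $d+d^2/2-d^3/12$. Therefore

$$\frac b\omega\ge1-\frac d2+\frac{d^2}{12}\ge\frac{1+d/6}{1+d},$$

where the last inequality reduces to $d(1-d)(4-d)\ge0$. Now use $b/p\ge b/R\ge1+\ln(b/R)$ and $\ln(1/y)\ge p$ to obtain

$$\frac{\sigma_1}{pd}\ge\varphi(d):=\ln\frac1d-\frac{2(1-d)}{1+d}+\ln\Big(1+\frac d6\Big).$$

Since $\ln(1/d)\ge2(1-d)/(1+d)$, the continuous function $\varphi$ is positive on $(0,1]$. It tends to infinity as $d\to0$.

Let $y_0=1/(1+e^{A+1})$. There are three cases.

- If $y\le y_0$, then $\ln R\ge A+1$, so $\sigma_0\ge Apd$ and $\sigma\ge pd\min\{A,\varphi(d)\}$.
- If $y>y_0$ and $t\le y_0/24$, then (ii) with $\eta=1/4$, together with $\omega\ge q/2$, gives $\sigma\ge py_0/8$.
- If $t>y_0/24$, then $\sigma\ge t\sigma_1\ge pd\,\varphi(d)y_0/24$.

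For $d$ below some $d_0(A)>0$ we have $\varphi(d)y_0/24\ge A$. For $d\ge d_0(A)$, the product $d\varphi(d)$ is bounded away from zero. This proves (iii). $\square$

Fix $\gamma\in(0,2)$ and set

$$\eta=\frac{2-\gamma}{32},\qquad\xi=\Lambda_0^{-1/2},\qquad\xi_v=\max\{\lambda_v,\Lambda_0\}^{-1/2}.$$

We always take $\Lambda_0\ge64$, so (1) keeps all loads below $9/4$.

**Lemma 3** *If $\Lambda_0$ is large enough in terms of $\gamma$, every finite rooted tree satisfying (1) has*

$$\sum_{v\ne\rm root}I_v\big(\xi_v+(2-L(v))^+\big)\le9/\eta .$$

**Proof.** Throughout, $\xi$ is taken small in terms of $\eta$. Let $\theta=\eta/\ln(e/\eta)$. Call $v$ *heavy* if $d_v\le\theta\xi_v$ and *light* otherwise. If $\lambda_v\ge\Lambda_0$, then $d_v\le\xi_v^2\le\theta\xi_v$. So a light vertex has $\xi_v=\xi$ and $d_v>\theta\xi$. For $v$ other than the root, define

$$k_v=\begin{cases}8\xi&v\text{ light},\\ \min\{2\xi_v,\,y_v/2\}&v\text{ heavy},\end{cases}\qquad\qquad\sigma'_v=\sigma_v-p_vk_v .$$

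Lemma 2(iii) with $A=8/(\eta\theta)$ gives $\sigma_v\ge8\xi p_v/\eta$ for light $v$, and $\sigma_v\geq 0$ always. Hence

$$\sigma_v'\ge(1-\eta)\sigma_v\ge0\quad(v\text{ light}),\qquad\qquad\sigma'_v\ge-2\xi p_v\quad(v\text{ heavy}). \tag{5}$$

Let $x_v=L(v)-2\le\gamma\xi_v$ and $r_v=\eta(\xi_v+x_v^-)$. Sums over $u$ will run over the children of $v$. We claim that every $v$ other than the root satisfies

$$r_v+a(d_v)x_v\le k_v+\sum_u\sigma'_u . \tag{6}$$

*The claim implies the lemma.* Define $T_v=p_v(r_v+\sum_uT_u)$. We show, from the leaves up, that

$$T_v\le\hat g_v+p_vk_v=g_v-\sigma'_v .$$

If $w$ is the parent of $v$, then $\sum_uq_u=1+d_w+x_v$, and so $\sum_ug_u=\hat g_v/p_v+a(d_v)x_v$. The induction hypothesis and (6) give

$$T_v\le\hat g_v+p_v\Big(r_v+a(d_v)x_v-\sum_u\sigma'_u\Big)\le\hat g_v+p_vk_v .$$

By Lemma 2(i), $T_v\le3q_v$. Summing over the children of the root yields $\sum_{v\neq \rm root} I_vr_v\le9$, as required.

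*Proof of the claim.* Since $\eta<1/16$ and $0.3<a(d_v)<1$, the left side of (6) is at most

$$\eta\xi_v+x_v^+-x_v^-/5\ \le\ (2-31\eta)\xi_v . \tag{7}$$

If $v$ is light, (5) and $\sum_up_u\le3$ show that the right side is at least $8\xi-6\xi=2\xi_v$, which suffices.

Now let $v$ be heavy. By Lemma 2(ii) and the choice of $\theta$, each child has

$$\sigma_u\ge(\omega_u-\eta q_u)y_u-\eta\xi_vq_u .$$

For a light child, use (5) and $\omega_u\ge q_u/2$. For a heavy child, use $\omega_u\ge(1-\eta)q_u$ and $p_uk_u\le q_uy_u/2$. Either way, $\sigma'_u\ge(\frac12-2\eta)q_uy_u-\eta\xi_vq_u$. With $F=\sum_uq_uy_u$, it follows that

$$k_v+\sum_u\sigma'_u\ \ge\ k_v+(\tfrac12-2\eta)F-3\eta\xi_v . \tag{8}$$

Comparing (7) with (8) proves (6) if $k_v=2\xi_v$, if $F\ge8\xi_v$, or if $x_v\le-1/2$. We may therefore assume

$$k_v=y_v/2<2\xi_v,\qquad F<8\xi_v,\qquad\sum_uq_u>1/2 .$$

Call a child *large* if $p_u\ge\eta$. A large child has $y_u\le F/q_u<8\xi_v/\eta$. Over the other children, the $q_u$ sum to at most $F/(1-\eta)<1/2$, so some child is large. Two large children would give

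$$R_v\le\lambda_v(8\xi_v/\eta)^2\le64/\eta^2,$$

which contradicts $y_v<4\xi$ for small $\xi$.

So there is exactly one large child $u$, and $q_u\ge1-y_u\ge1-\eta$. The values of $q$ at the other children sum to $1+d_w+x_v-q_u$, which is nonnegative and at least $x_v$. Thus

$$F\ge(1-\eta)(y_u+x_v^+).$$

Also $p_v=R_vy_v\le\lambda_vy_uy_v\le y_uy_v/\xi_v^2$, and hence

$$y_u+y_v\ge2\xi_v\sqrt{p_v}\ge2(1-\eta)\xi_v .$$

Using these two bounds and $x_v^+\le 2\xi_v$, the right side of (8) is at least

$$(\tfrac12-3\eta)(2\xi_v+x_v^+)-3\eta\xi_v\ \ge\ (1-15\eta)\xi_v+x_v^+/2 .$$

Finally $x_v^+/2\le\gamma\xi_v/2=(1-16\eta)\xi_v$. So the last expression is at least $\eta\xi_v+x_v^+$, and (6) follows from (7). $\square$

### 4.2 From Trees to Exact Samples

Let $G$ satisfy (1), and let $S=\{v:\lambda_v\le9\}$. Vertices outside $S$ have $q_v>0.9$, so no vertex has three neighbors outside $S$. Hence $G-S$ consists of paths and cycles. Given the configuration on $S$, dynamic programming computes the total weight of its extensions, and samples one exactly, in polynomial time.

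It remains to sample from the marginal $\nu$ of $\pi$ on $S$. We use the Glauber dynamics for $\nu$, which resamples one uniformly chosen coordinate given the others. By the previous paragraph, each step takes polynomial time.

For a distribution $\mu$ on $\{0,1\}^m$, the *influence* of coordinate $v$ on $z\ne v$ is

$$|\mu(z=1\mid v=1)-\mu(z=1\mid v=0)|,$$

taken to be 0 if $v$ is constant. Call $\mu$ *$C$-bounded* if, under every feasible conditioning on a set of coordinates, the influences of each $v$ sum to at most $C$. For $\phi\in(0,1]^m$, let $\mu^{\phi}$ be $\mu$ reweighted by a factor $\phi_z$ for each coordinate $z$ equal to 1. We need two known results.

- (Anari, Liu and Oveis Gharan [2, Theorem 1.3].) If $\mu$ is $\frac12$-bounded, its Glauber dynamics has spectral gap at least $\frac1m\prod_{k=1}^{m-1}(1-\frac1{2k})\ge m^{-2}$.
- (Chen, Feng, Yin and Zhang [3, Theorem 1.9].) Suppose that every $\mu^\phi$ is $C$-bounded, and let $\alpha\in(0,1)$. The spectral gap for $\mu$ is at least $(\alpha/2)^{2C+7}$ times the least spectral gap among the conditionings of $\mu^{(\alpha,\dots,\alpha)}$.

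**Lemma 4** *The Glauber dynamics for $\nu$ has spectral gap at least $c/n^2$, where $c>0$ depends only on $\gamma$.*

**Proof.** Reweighting $\nu$ lowers fugacities in $S$, and conditioning amounts to deleting vertices. Both operations preserve (1).

For a vertex $v$ of the resulting graph, take Weitz's tree of self-avoiding walks [16], and remove its pinned leaves and the nodes they block. The result is a finite rooted tree whose nodes are copies of vertices, and in which the neighbors of a node copy distinct neighbors of its vertex. The tree does not depend on the fugacities, and for all fugacities $R_{\rm root}$ equals the odds that $v$ is occupied. It satisfies (1).

As in Chen, Liu and Vigoda [4], differentiate the logarithm of these odds with respect to $\ln\lambda_z$. This shows that the influence of $v$ on $z$ is at most the sum of $I$ over the copies of $z$. Copies of vertices of $S$ have $\xi_z=\xi$. By Lemma 3, every $\nu^\phi$ is therefore $C$-bounded with $C=9/(\eta\xi)$.

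Now let $\phi=(\alpha,\dots,\alpha)$ with $\alpha\le1/2$. For a node $u$, let $W_u$ be the sum of the original fugacities over the neighbors in $S$ of its vertex. Reweighting lowers each $q_z$, $z\in S$, by at least $\lambda_z/200$. So the load of $u$ in the tree satisfies $L(u)\le2+\gamma\xi_u-W_u/200$, which gives

$$W_u\le400\big(\xi_u+(2-L(u))^+\big).$$

Also $W_{\rm root}\le30$, since $\lambda_z\le10q_z$ on $S$. The children of $u$ that copy vertices of $S$ have total $I$ at most $\alpha W_uI_u$. By Lemma 3, the influences of $v$ on $S$ sum to at most $\alpha(30+3600/\eta)$. For a small constant $\alpha$ this is at most $1/2$, and the two cited results finish the proof. $\square$

**Proof of Theorem 2.** We remove the error of the chain by the method of Göbel, Liu, Manurangsi and Pappik [11]. Let $\epsilon=2^{-Mn}$ for a constant integer $M$, and let $\nu_T$ be the law of the Glauber dynamics after $T$ steps from the empty set. Its eigenvalues are nonnegative, so Lemma 4 gives

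$$|\nu_T/\nu-1|\le(1-c/n^2)^T/\nu_{\min},$$

where $\nu_{\min}$ is the least positive value of $\nu$. Since $\ln(1/\nu_{\min})$ is polynomial in the input length, a polynomial $T$ makes $\nu_T\le(1+\epsilon)\nu$.

With probability $1-\epsilon$, output the state of the chain at time $T$. With probability $\epsilon$, compute $\nu$ and $\nu_T$ exhaustively and sample from

$$\frac{\nu-(1-\epsilon)\nu_T}{\epsilon},$$

which is a probability distribution. The output has law exactly $\nu$.

In rational arithmetic the exhaustive branch costs $2^{O(n)}$ times a polynomial in $T$ and the input length, with an exponent that does not depend on $M$. For large $M$ its expected cost is polynomial. Extending the sample to $G-S$ gives an exact sample from $\pi$. $\square$

**Proof of Corollary 1.** Condition (1) holds when all loads are at most 2. It also holds when all fugacities are at most $\Lambda$, with $\Lambda\ge\Lambda_0$, and all loads are at most $2+\gamma/\sqrt\Lambda$. Conversely, an exact sampler stopped at four times a bound on its expected running time is within distance $1/4$ of $\pi$, so Theorem 1 applies to it. For the first statement, choose $\Lambda$ with $3/\sqrt\Lambda\le\kappa-2$ and large enough for Theorem 1 with $\gamma=3$. For the second, let $\gamma$ tend to 2 from each side. $\square$
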